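# Optimal Camera Motion Estimation at Every Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The motion between two calibrated views is usually estimated by bundle adjustment, which is widely regarded as optimal. We show that it is far from optimal for dense matches across a short baseline, and we determine the best possible accuracy. Let $m$ be the number of matches, $\sigma$ the noise level, and $b$ the ratio of baseline to scene depth. We find the minimax errors of rotation and translation, up to constants, as functions of $m$, $\sigma$, $b$, the distance from a degenerate scene, and the spatial scale of the depth variation. They are attained in linear time by averaging epipolar residuals over image cells before squaring them. On every fixed nondegenerate opaque surface, with no smoothness assumption, our algorithm recovers the rotation at rate $\sigma/\sqrt m$ for all baselines, including zero. It reaches the Cramér–Rao bound as soon as $m\gg(\sigma/b)^2$. On the same surfaces, with the epipole outside the image, bundle adjustment needs $m\gg(\sigma/b)^4$ merely to be consistent. For arbitrary depths and a field of view below $180^\circ$, no estimator avoids the fourth power, and the worst-case rotation error has order $\sigma m^{-1/4}$. At $180^\circ$ and above, this barrier disappears.

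## 1 Introduction

Camera motion estimation asks for the rotation $R$ and translation direction $t$ between two calibrated images. Without noise, each pair of matched rays $y_i,z_i$ gives one linear equation for the essential matrix $E$:
$$z_i^\top Ey_i=0.\tag{1}$$
Trackers and dense matchers supply very many matches, often across very short baselines. We ask how far the number of matches can make up for the lack of baseline.

Zeng et al. [1] study large $m$ at a fixed configuration. They remove the noise bias from the eight-point method and add one Gauss-Newton (GN) step to match the maximum likelihood (ML) estimator, which they take to reach the Cramér–Rao bound (CRB). Their theory excludes pure rotation and degenerate scenes such as planes, and gives no uniform guarantee near either. In their simulations, the CRB of the rotation stays flat as the baseline shrinks, from which they infer that the baseline matters little for rotation. They also find that every tested method leaves the CRB near planar scenes.

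We analyze both degeneracies in the measurement model of [1]. The answer depends on something that the CRB does not register: whether nearby pixels have related depths. ML fits one depth per match, and when the parallax is below the noise level, these fitted depths are mostly noise. Averaging (1) over an image cell preserves the equation exactly, whatever the depths, and reduces the noise. It also discards the depth variation inside the cell. The best balance between these two effects turns out to give the optimal rate.

Our contributions are as follows.

(i) We prove matching finite-sample upper and lower bounds for rotation and translation, uniformly down to pure rotation and planar scenes. A linear-time estimator attains them. Choosing its cell size from the data costs at most a $\log\log$ factor.

(ii) We show that one pooled GN step attains the CRB with the exact constant, under a condition on the baseline that is sharp in order. On a fixed opaque surface the condition is $m\gg(\sigma/b)^2$.

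(iii) We prove that on these surfaces, with the epipole outside the image, bundle adjustment is inconsistent when $m=O((\sigma/b)^4)$. It misses the CRB even at a fixed baseline.

(iv) We identify a threshold in the field of view. Below $180^\circ$, arbitrary depths force a rotation error of order $\sigma m^{-1/4}$ at the worst baseline. From $180^\circ$ on, every scene with a bounded depth ratio admits the rate $\sigma m^{-1/2}$.

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the estimator and the minimax rates, Section 6 the GN step, and Section 7 the comparison with bundle adjustment. Section 8 concludes. The longer proofs are in the appendices.

## 2 Related Work

Weng et al. [3] compared ML motion estimates with the CRB, and Kanatani [4] established the optimality of ML as the noise tends to zero. Daniilidis and Spetsakis [5] survey the bias and the rotation–translation coupling found by such perturbation analyses. Consistency as $m\to\infty$ was studied by Zhang and Tomasi [6], Kukush et al. [7], and Zeng et al. [1]. González-Sanz et al. [8] treat general algebraic sets. It has been known since Neyman and Scott [9] that one nuisance parameter per observation can spoil ML, and Okatani and Deguchi [10] pursued this in geometric vision. These asymptotic results keep the configuration fixed.

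Rotation is commonly treated as reliable at short baselines [11], [12]. The twofold ambiguity of a plane, on which our lower bound builds, is classical [13]. So is the usefulness of positive depth, wide views, and antipodal rays in removing ambiguities [14], [15]. Jepson and Heeger [16] combine flow constraints linearly over patches to cancel rotation. Astermark et al. [17] cluster dense matches to approximate the usual sum of squared residuals quickly. Our cost, a sum of squared averages, behaves differently from that sum.

Grouping observations goes back to Wald [18], and our cells act as instrumental variables. Bekker [19] found the variance inflation caused by many instruments. Mikusheva and Sun [20] showed that consistent inference with $K$ instruments requires a signal strength above $\sqrt K$. Our translation rate has the same form as the singular-subspace rate of Cai and Zhang [21]. A $\log\log$ penalty for selecting a scale is familiar from Spokoiny [22].

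To our knowledge, no earlier work gives minimax rates for camera motion near its degeneracies, attains the CRB when the parallax is below the noise, or separates bundle adjustment from the optimum by a power of $m$.

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\operatorname{sym}X=(X+X^\top)/2$ and $t^\wedge y=t\times y$. The second smallest eigenvalue is $\lambda_2$. Positive constants $c,C$ may change from line to line. They depend only on the camera and on the number $L$ of Section 4, except that in asymptotic statements they may depend on everything held fixed. The relation $\asymp$ means equality up to such constants.

### 3.2 Preliminaries in probability and statistics

**Bounded moments.** The symbol $\Xi$ denotes a random variable, at least $1$, each of whose moments is bounded by a constant. It may also change from line to line. Sums and products of such variables are of the same kind.

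**Gaussian polynomials.** If $X$ is a polynomial of degree at most two in Gaussian variables and $\mathbb EX^2\le1$, then $\mathbb P(|X|>s)\le Ce^{-cs}$ [23, Ch. 6].

**Le Cam's method** [24, Ch. 2]. The squared Hellinger distance $d_H^2=\int(\sqrt f-\sqrt g)^2$ is jointly convex and subadditive over independent components, and $d_H$ bounds total variation. Suppose two priors fix a parameter at two values a distance $d$ apart, and the resulting data laws are within total variation $\varepsilon$. Then every estimator errs by at least $d/2$ with probability at least $(1-\varepsilon)/2$ at some point of their supports.

### 3.3 The essential matrix

We express $t\in S^2$ in the first camera frame, so $E=Rt^\wedge$. The vector $\bar t$ of [1] is $Rt$. The normalized essential matrices form a compact manifold, smoothly double covered by $(R,t)\mapsto Rt^\wedge$. The four *factorizations* of $\pm E$ are $(R,\pm t)$ and $(R(2tt^\top-I),\pm t)$ [2]. By compactness, for any $(R,t)$ and any normalized essential matrix $E'$, some factorization $(R',t')$ of $\pm E'$ satisfies
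$$\|R'-R\|+\|t'-t\|\le C\|E'-Rt^\wedge\|.\tag{2}$$
Splitting a $3\times3$ matrix $X$ into symmetric and skew parts shows that, for $\|w\|\asymp1$,
$$\operatorname{dist}(X,\mathbb Rw^\wedge)\le C\big(\|\operatorname{sym}X\|+\|X^\top w\|\big).\tag{3}$$

## 4 Problem Formulation

We consider two camera types.

- A *pinhole* camera has $\nu(x)=x/x_3$, $\Pi=\operatorname{diag}(1,1,0)$, and image $\Omega=[-a,a]^2\times\{1\}$.
- A *spherical* camera has $\nu(x)=x/\|x\|$, $\Pi=I_3$, and image $\Omega=\{y\in S^2:y_3\ge\cos\phi\}$. Its field of view is $2\phi\in(0^\circ,360^\circ)$.

A camera is *narrow* if it is a pinhole camera or $2\phi<180^\circ$. Otherwise it is *wide*.

The rays $y_1,\dots,y_m\in\Omega$ are known, and we observe
$$z_i=z_i^o+\sigma\Pi\epsilon_i,\qquad z_i^o=\nu\big(R(y_i+k_it)\big)=\alpha_iR(y_i+k_it).\tag{4}$$
The unknown $k_i$ is the baseline divided by the depth of point $i$. The scalar $\alpha_i$ is the ratio of that point's depths in the two cameras. For a pinhole camera, (4) is the model of [1].

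The *chart* is the square $\Omega$ for a pinhole camera. For a spherical camera it is the square circumscribing the stereographic image of $\Omega$ from $-e_3$. For each power of four $K<m$, cut the chart into $K$ equal squares. The points in one square form a *cell of level $K$*. At level $K=m$, every point is its own cell. Let $P_K$ be the orthogonal projector of $\mathbb R^m$ that replaces each entry by its cell mean. These projectors are nested.

Fix a constant $L\ge1$.

**Assumption 1.** For some $b\in[0,1]$, we have $b/L\le k_i\le b$ and $1/L\le\alpha_i\le L$ for all $i$.

**Assumption 2.** At every level $K$, the cell sizes satisfy $\sum_jn_j^2\le Lm^2/K$.

**Assumption 3.** The $\epsilon_i$ are independent $\mathcal N(0,I_3)$ vectors, and $\sigma\in(0,1]$ is unknown.

Assumption 1 allows pure rotation and planes. Assumption 2 only forbids clumping. It holds for a pixel lattice, and with probability tending to one for independent points with bounded density.

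**Lemma 1.** *For each $\varepsilon>0$ there are a power of four $K(\varepsilon)$ and a number $c_\varepsilon>0$ with the following property. Let $m>K(\varepsilon)$, let $K\ge K(\varepsilon)$ be a level, and let $f$ be a polynomial of degree at most two in $y$, with supremum norm $\|f\|_\infty$ on the chart. Then all but $\varepsilon m$ points lie in level-$K$ cells on which $f$ has one sign and $|f|\ge c_\varepsilon\|f\|_\infty$.*

The proof is in Appendix A. Let $K_0$ be the least power of four that is at least $\max\{K(1/6),90L\}$. From now on $m>K_0$, and only levels $K\ge K_0$ are used. Lemma 1 gives, for any weights $\alpha_i\ge1/L$,
$$\big\|P_K\big(\alpha_if(y_i)\big)_{i\le m}\big\|\ge c\sqrt m\,\|f\|_\infty.\tag{5}$$

Let $A$, $A^o$, and $N$ have rows $(y_i\otimes z_i)^\top$, $(y_i\otimes z_i^o)^\top$, and $(y_i\otimes\Pi\epsilon_i)^\top$. Then $A=A^o+\sigma N$, and
$$\big(A^o\operatorname{vec}(RX)\big)_i=\alpha_i\big(y_i^\top Xy_i+k_i\,t^\top Xy_i\big).\tag{6}$$
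In particular $A^o\theta^o=0$ for $\theta^o=\operatorname{vec}E$. Define the *parallax at level $K$* by
$$p_K=\sqrt{\lambda_2(A^{o\top}P_KA^o)/m}.\tag{7}$$
It is nondecreasing in $K$. Applying (6) to skew matrices gives $p_K\le Cb$.

By (6), $p_m=0$ exactly when $b=0$ or the points and both camera centers lie on a quadric. Thus $p_m/b$ measures the distance from a degenerate scene, and $p_K$ measures how much parallax survives averaging. A scene made of a few large objects typically has $p_K\asymp b$ at a bounded $K$. Independent random depths may require $K\asymp m$.

## 5 Rate-Optimal Estimator Design

### 5.1 Noise variance estimation

Put $S_K=\sum_i(P_K)_{ii}\,(y_iy_i^\top\otimes\Pi)=\mathbb E[N^\top P_KN]$. We use the variance estimator of [1], written as
$$\hat\sigma^2=\min\{\|A\theta\|^2:\theta^\top S_m\theta=1\}.\tag{8}$$
It needs no nondegeneracy.

**Lemma 2.** *Under Assumptions 1–3, $|\hat\sigma^2-\sigma^2|\le\Xi\sigma^2/\sqrt m$.*

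The proof is in Appendix A.

### 5.2 Pooling, bias elimination, and eigendecomposition

The *level-$K$ estimator* takes a unit eigenvector $\hat\theta_K$ for the smallest eigenvalue of
$$Q_K=A^\top P_KA-\hat\sigma^2S_K.\tag{9}$$
It reshapes $\sqrt2\,\hat\theta_K$ into a matrix and finds the nearest normalized essential matrix in Frobenius norm. To choose among the four factorizations $(R',t')$, it computes
$$\chi_1=\sum_i(t'\times R'^\top z_i)^\top(t'\times y_i),\qquad\chi_2=\sum_i(y_i\times R'^\top z_i)^\top(y_i\times t').\tag{10}$$
The statistic $\chi_1$ is even in $t'$ and changes sign between the two rotations, while $\chi_2$ is odd in $t'$. The estimator returns a factorization with $\chi_1,\chi_2\ge0$. Apart from this last rule, the level-$m$ estimator is the first step of [1].

The *adaptive estimator* uses a level $\hat K$ that minimizes
$$\Psi_K=\Lambda_K\Big(\frac1{\sqrt{\hat g_K}}+\frac{\hat\sigma\sqrt K}{\hat g_K}\Big).\tag{11}$$
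Here $\hat g_K=\max\{\lambda_2(Q_K),0\}$, $\Lambda_K=\log\log(16\min\{K,m/K\})$, and $\Psi_K=\infty$ if $\hat g_K=0$. Define
$$\Delta_K(p)=\min\Big\{1,\ \frac{\sigma}{p\sqrt m}+\frac{\sigma^2\sqrt K}{p^2m}\Big\},\qquad\Delta_K(0)=1.\tag{12}$$

**Theorem 1.** *Under Assumptions 1–3, the level-$K$ estimator satisfies*
$$\big(\mathbb E\|\hat t-t\|^2\big)^{1/2}\le C\Delta,\qquad\big(\mathbb E\|\hat R-R\|^2\big)^{1/2}\le C\Big(\frac\sigma{\sqrt m}+b\Delta\Big)\tag{13}$$
*with $\Delta=\Delta_K(p_K)$. The adaptive estimator satisfies (13) with*
$$\Delta=\Delta_*:=\min\{1,\ \min_K\Lambda_K\Delta_K(p_K)\}.$$

The proof is in Appendix B. The factor $\Lambda_K$ is bounded both for bounded $K$ and for $K\asymp m$.

### 5.3 The matching lower bound

Let $\mathcal C(b,p,K)$ be the set of configurations $(R,t,k_1,\dots,k_m)$ that satisfy Assumption 1 with the given $b$ and have $p_K\ge p$.

**Theorem 2.** *Let the camera be narrow, let $L$ exceed a constant depending on the camera, and let Assumptions 2 and 3 hold. For every level $K$, every $0<b\le1$ and $0<p\le cb$, and every estimator, even one that knows $\sigma,b,p,K$,*
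$$\sup_{\mathcal C(b,p,K)}\big(\mathbb E\|\hat t-t\|^2\big)^{1/2}\ge c\Delta_K(p),$$
$$\sup_{\mathcal C(b,p,K)}\big(\mathbb E\|\hat R-R\|^2\big)^{1/2}\ge c\Big(\frac\sigma{\sqrt m}+b\Delta_K(p)\Big).$$

The proof is in Appendix C. Theorems 1 and 2 together determine the minimax errors. For scenes away from degeneracy, $p\asymp b$, there are three regimes.

| Baseline | Translation error | Rotation error |
|---|---|---|
| $b\le\sigma K^{1/4}/\sqrt m$ | $1$ | $\sigma/\sqrt m+b$ |
| $\sigma K^{1/4}/\sqrt m\le b\le\sigma\sqrt{K/m}$ | $\sigma^2\sqrt K/(b^2m)$ | $\sigma^2\sqrt K/(bm)$ |
| $b\ge\sigma\sqrt{K/m}$ | $\sigma/(b\sqrt m)$ | $\sigma/\sqrt m$ |

**Remark 1.** The rotation error is not monotone in the baseline. For $K=m$ it peaks at $b\asymp\sigma m^{-1/4}$, where it has order $\sigma m^{-1/4}$. For the same pinhole scenes the CRB predicts $\sigma m^{-1/2}$ (Appendix D, Step 1). A flat CRB therefore does not imply that rotation is insensitive to the baseline.

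### 5.4 Wide cameras

**Theorem 3.** *For a wide camera there is a power of four $K_1\ge K_0$, depending only on the camera and $L$, with the following property. Suppose $m>K_1$ and every level-$K_1$ square inside the hemisphere $y_3\ge0$ holds at least $m/(LK_1)$ points. Then every configuration satisfying Assumption 1 has $p_{K_1}\ge cb$. Under Assumptions 1–3, the adaptive estimator consequently has root mean squared errors at most $C\sigma/\sqrt m$ for rotation and $C\min\{1,\sigma/(b\sqrt m)\}$ for translation.*

*Proof.* For a quadratic form $q$ and a linear form $l$, let
$$\psi(y)=\min_{1/L\le\kappa\le1}|q(y)+\kappa l(y)|.$$
Suppose $\psi$ vanishes on the closed hemisphere. At antipodal points $\pm y$ of the equator, $q(y)+\kappa l(y)=0=q(y)-\kappa'l(y)$ with $\kappa,\kappa'>0$. So $q$ and $l$ vanish on the equator, and $l=\mu y_3$, $q=y_3l'$ with $l'$ linear. On the open hemisphere we then have $|\mu|/L\le|l'|\le|\mu|$. Since $l'$ has a zero on the equator, $\mu=0$, and hence $q=l=0$.

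By compactness, the maximum of $\psi$ on the hemisphere is at least $2c$ whenever $\|q\|_\infty+\|l\|_\infty=1$. These functions $\psi$ are uniformly Lipschitz. For large $K_1$, some square inside the hemisphere therefore has $\psi\ge c$ throughout. On the connected set formed by this square and $\kappa\in[1/L,1]$, the function $q+\kappa l$ has one sign.

Take $q=y^\top Xy$, $l=b\,t^\top Xy$, and $\kappa=k_i/b$ in (6). That one cell gives
$$\|P_{K_1}A^o\operatorname{vec}(RX)\|\ge c\sqrt m\,\big(\|\operatorname{sym}X\|+b\|X^\top t\|\big).\tag{14}$$
By (3), $p_{K_1}\ge cb$. Now apply Theorem 1. ∎

## 6 A Pooled Gauss-Newton Step

In this section and the next, the camera is a pinhole camera. We write
$$\delta=\frac{\sigma}{b\sqrt m},\qquad D=\operatorname{diag}(1,1,1,b,b).$$

### 6.1 The Cramér–Rao bound

Use local coordinates $\vartheta=(\omega,\tau)$, with $\tau\perp t$, for the motion $\big(Re^{\omega^\wedge},(t+\tau)/\|t+\tau\|\big)$. Put $E(\vartheta)=Re^{\omega^\wedge}(t+\tau)^\wedge$, and let $T$ be the $9\times5$ Jacobian of $\operatorname{vec}E(\vartheta)$ at zero. For $b>0$, the rows $J_i^\top$ of $J=A^oTD^{-1}$ are given by
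$$J_i^\top\vartheta=\alpha_i\Big[(y_i+k_it)^\top\big(\omega\times(t\times y_i)\big)+\frac{k_i}b\det(t,\tau,y_i)\Big].\tag{15}$$

Let $v_i=\|\Pi Ey_i\|^2$. Since $z_i^{o\top}Ey_i=0$ and $z_i^o$ is bounded with last entry $1$, we have $v_i\asymp\|t\times y_i\|^2$. Hence $\|J_i\|^2\le Cv_i$. We suppose that no $y_i$ is exactly the epipole, so $v_i>0$.

Changing $k_i$ moves $z_i^o$ along its epipolar line. Differentiating (1) shows that changing $\vartheta$ moves it across that line at rate $-J_i^\top D/\sqrt{v_i}$. After elimination of the depths, the Fisher information is therefore
$$\frac m{\sigma^2}DH_mD,\qquad H_m=\frac1m\sum_i\frac{J_iJ_i^\top}{v_i}.$$
Its inverse is the CRB. An estimator with error coordinates $\vartheta$ *attains the CRB* if $(\sqrt m/\sigma)H_m^{1/2}D\vartheta$ converges in distribution to $\mathcal N(0,I_5)$.

### 6.2 The refinement

Given an initial motion, let $\hat E$ be its essential matrix and $\hat T$ the Jacobian in the coordinates centered there. Choose a level $K$ and a number $\lambda\in(0,1]$. Let $1/\hat w_i$ equal $\lambda$ plus the mean of $\|\Pi\hat Ey\|^2$ over the cell of point $i$. With $\hat W=\operatorname{diag}(\hat w_i)$, the *pooled GN step* is
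$$\hat\vartheta=-(\hat T^\top Q\hat T)^{-1}\hat T^\top Q\operatorname{vec}\hat E,\tag{16}$$
where
$$Q=A^\top\hat WP_KA-\hat\sigma^2\sum_i\hat w_i(P_K)_{ii}(y_iy_i^\top\otimes\Pi).$$

**Theorem 4.** *Consider any sequence of problems satisfying Assumptions 1–3, with $b>0$ and levels $K\to\infty$. Suppose that $p_K/b$ is bounded away from zero and*
$$\|(I-P_K)k\|^2=o(mb^2),\qquad\delta^2K\to0.$$
*Let $\lambda\to0$ with $\delta\sqrt K/\lambda^2\to0$. Start from any estimator with rotation error $O_p(b\delta)$ and translation error $O_p(\delta)$, such as the level-$K$ estimator. Then one pooled GN step attains the CRB.*

The proof is in Appendix D. The condition $\delta^2K\to0$ is sharp in order. The scenes built for Theorem 2 with $p\asymp b$ satisfy the other conditions on the scene. If $\delta\to0$ and $\delta^2K\to\infty$, every estimator misses the CRB on some of them by an unbounded factor.

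**Algorithm 1.**

1. Accumulate the counts and the sums of $y_i\otimes z_i$ and $y_iy_i^\top$ over all cells.
2. Compute $\hat\sigma^2$, all the matrices $Q_K$, and the adaptive estimator.
3. Let $K'$ be the largest level not exceeding $\max\{K_0,1/(\hat\sigma\Psi_{\hat K})\}$.
4. Compute the step $\hat\vartheta=(\hat\omega,\hat\tau)$ in (16) at level $K'$ with $\lambda=K'^{-1/8}$.
5. Apply the step if it is defined and $\|\hat\omega\|\le\hat\sigma\sqrt{K'/m}$.

The cells form a quadtree of size $O(m)$. The algorithm thus uses $O(m)$ arithmetic operations and $O(\log m)$ decompositions of matrices of size at most $9\times9$.

### 6.3 Opaque surfaces

In an opaque scene, depth is a function of the pixel. No regularity of this function is needed.

**Assumption 4.** The motion $(R,t)$ is fixed. The $y_i$ are independent with a fixed bounded density, and $L$ is large in terms of that bound. We have $k_i=b\kappa(y_i)$ for a fixed measurable $\kappa:\Omega\to[1/L,1]$. No quadric through the first camera center contains $y_1/\kappa(y_1)$ almost surely. The numbers $b$ and $\sigma$ may vary arbitrarily with $m$, subject to Assumptions 1 and 3, with the bounds on $\alpha$ holding throughout $\Omega$.

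**Theorem 5.** *Under Assumption 4, Algorithm 1 has rotation error $O_p(\sigma/\sqrt m)$ for every sequence of baselines, including $b=0$. Its translation error is $O_p(\min\{1,\delta\})$. If $mb^2/\sigma^2\to\infty$, it attains the CRB.*

These rates do not rely on the first image being exact.

**Proposition 1.** *Under Assumption 4, suppose that $y_i$ is observed only as $y_i+\sigma\Pi\epsilon_i'$, with independent standard Gaussian $\epsilon_i'$. If $\sigma$ is known and below a sufficiently small constant, a linear-time estimator using a fixed, sufficiently fine grid achieves the two error rates of Theorem 5.*

Both proofs are in Appendix E.

## 7 Comparison with Bundle Adjustment

Minimizing the reprojection error over free depths leaves the point-to-epipolar-line cost
$$f(\vartheta)=\frac12\sum_i\frac{(z_i^\top E(\vartheta)y_i)^2}{\|\Pi E(\vartheta)y_i\|^2}.\tag{17}$$
This is two-view bundle adjustment for model (4), and it is the cost to which [1] applies its GN step. A *consistent solution* is a sequence $\tilde\vartheta$ that tends to zero in probability and is a stationary point of $f$ with probability tending to one. The definition covers local as well as global minimizers.

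**Theorem 6.** *Let Assumption 4 hold, let $b>0$ converge (possibly to zero), and let the epipole lie outside $\Omega$.*

*(a) If $b=O(\sigma m^{-1/4})$, there is no consistent solution.*

*(b) If $\delta\to0$ and $b/\sigma\to0$, every consistent solution has rotation error of exact order $\sigma^2/(b\sqrt m)$ and translation error of exact order $\sigma^2/(b^2\sqrt m)$. That is, the errors divided by these quantities have limit laws with no mass at zero.*

*(c) If $b$ and $\sigma$ are fixed, every consistent solution is asymptotically normal, and its asymptotic covariance exceeds the CRB by a nonzero positive semidefinite matrix.*

The proof is in Appendix F. Throughout the range $\sigma m^{-1/2}\ll b\le\sigma m^{-1/4}$, Algorithm 1 attains the CRB while bundle adjustment is inconsistent. In case (b), bundle adjustment loses a factor $\sigma/b$ in both errors. Case (c) corrects the efficiency claim of [1]. The relative excess is $O(\sigma^2/b^2)$, which is small in the main simulation there.

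**Remark 2.** Imposing $k_i>0$ introduces a further problem. Take $R=I$ and $t=e_1$, and compare with $R'=e^{se_2^\wedge}$, $t'=R'^\top e_1$. The admissible images of point $i$ form the horizontal half-line starting at $\nu(R'y_i)$. The expected squared distance from $z_i$ to this half-line has derivative $2(1+y_{i1}^2)\,\mathbb E(y_{i1}-z_{i1})_+>0$ at $s=0$. So the true motion is not a stationary point of the expected constrained cost.

## 8 Conclusion

We have determined the minimax accuracy of two-view motion estimation down to pure rotation and planar scenes. Rotation accuracy is independent of the baseline, in order of magnitude, for opaque surfaces and for wide cameras. This fails for arbitrary depths seen by a narrow camera. On surfaces, pooling reaches the CRB with about the square root of the number of matches that bundle adjustment needs for consistency.

The results assume independent errors, exact calibration, and no outliers, and we report no experiments. The exact constant is proved for noise in one image, and Theorem 6 does not cover an epipole inside the image. We do not know whether the factor $\Lambda_K$ at intermediate scales is necessary.

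## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The polynomials restrict to a finite-dimensional space of real-analytic functions on the chart. Normalize $\|f\|_\infty=1$. Each such $f$ has a null zero set. By compactness, we can choose $c_\varepsilon$ so that $\{|f|\le2c_\varepsilon\}$ occupies at most a fraction $\varepsilon^2/L$ of the chart for every $f$.

On a sufficiently fine grid, every $f$ varies by at most $c_\varepsilon$ on each square. At most $\varepsilon^2K/L$ squares then meet $\{|f|<c_\varepsilon\}$. By Cauchy–Schwarz and Assumption 2, they hold at most $\varepsilon m$ points. On each other square $f$ has one sign. Level $m$ inherits the conclusion from level $K(\varepsilon)$. ∎

**Noise bounds.** Let $B_K=P_KA^o$, and let $U_K$ project onto its column space, which has dimension at most nine. The rows of $N$ are independent Gaussian vectors with bounded covariance. Hence $\mathbb E\|U_KN\|_F^2\le C$, and each entry of $N^\top P_KN-S_K$ is centered with variance at most $C\|P_K\|_F^2\le CK$.

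The sum of $e^{-2\Lambda_K}$ over all levels is at most $C$. The tail bound of Section 3.2 and a union bound give, simultaneously for all levels,
$$\|U_KN\|\le\Xi\Lambda_K,\qquad\|N^\top P_KN-S_K\|\le\Xi\Lambda_K\sqrt K.\tag{18}$$
For one prescribed level, (18) holds with $1$ in place of $\Lambda_K$.

**Proof of Lemma 2.** For $\theta=\operatorname{vec}E'$, both $N\theta$ and $\theta^\top S_m\theta=\sum_i\|\Pi E'y_i\|^2$ depend only on $\Pi E'$. By (5), the constraint in (8) forces $\|\Pi E'\|^2\le C/m$. On the constraint set, (18) therefore gives
$$\big|\|N\theta\|^2-1\big|\le\Xi/\sqrt m,\qquad\|U_mN\theta\|^2\le\Xi/m.$$
The lower bound on $\hat\sigma^2$ follows from $\|A\theta\|^2\ge\sigma^2\|(I-U_m)N\theta\|^2$. For the upper bound, $\Pi E\ne0$ because $E$ has rank two. So a multiple $\theta$ of $\theta^o$ is feasible, and it satisfies $A\theta=\sigma N\theta$. ∎

## Appendix B: Proof of Theorem 1

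We treat the adaptive estimator. For a prescribed level, replace $\Lambda_K$ by $1$ and omit Step 2. By (18), Lemma 2, and $\|S_K\|\le CK$,
$$Q_K=B_K^\top B_K+\sigma(B_K^\top N+N^\top B_K)+F_K,\qquad\|F_K\|\le\Xi\sigma^2\Lambda_K\sqrt K.\tag{19}$$
Put $u_K=\sigma\|U_KN\|$, $g_K=mp_K^2$, and
$$\Phi_K(x)=\min\{1,\ \Lambda_K(\sigma/\sqrt x+\sigma^2\sqrt K/x)\}.$$
Then $\Delta_*=\min_K\Phi_K(g_K)$. We drop the subscript $K$ when it is clear.

**Step 1: the eigenvector.** Let $\theta=\theta^o/\sqrt2$, and let $s_K$ be the sine of the angle between $\hat\theta_K$ and $\theta$. The matrix $\hat\theta\hat\theta^\top-\theta\theta^\top$ has nuclear norm $2s$. From $\hat\theta^\top Q\hat\theta\le\theta^\top Q\theta$ and $B\theta=0$ we get
$$\|B\hat\theta\|^2\le2u\|B\hat\theta\|+2\|F\|s.$$
Thus $gs^2\le\|B\hat\theta\|^2\le4u^2+4\|F\|s$, so $s\le2u/\sqrt g+4\|F\|/g$. It follows that $s_K\le\Xi\Phi_K(g_K)$ for all levels at once.

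**Step 2: the selected level.** Equation (19) gives
$$\tfrac12B^\top B-(2u^2+\|F\|)I\preceq Q\preceq2B^\top B+(u^2+\|F\|)I.$$
With $x_0=\sigma^2(\Lambda^2+\Lambda\sqrt K)$, the numbers $g+x_0$ and $\hat g+x_0$ are therefore within a factor $\Xi$ of each other.

The function $\Phi$ is nonincreasing, $x\Phi(x)$ is nondecreasing, and $\Phi(x_0)=1$. Hence $\Phi(x)/2\le\Phi(x+x_0)\le\Phi(x)$. So $\Phi(g)$ and $\Phi(\hat g)$ are also within a factor $\Xi$.

Next compare $\Phi(\hat g)$ with $\min\{1,\sigma\Psi\}$. Both equal $1$ if $\hat g<\sigma^2$. Otherwise Lemma 2 gives $\sigma|\hat\sigma-\sigma|\sqrt K/\hat g\le\Xi\sigma/\sqrt{\hat g}$, so they are again within a factor $\Xi$. Altogether, for all levels,
$$\Phi_K(g_K)/\Xi\le\min\{1,\sigma\Psi_K\}\le\Xi\,\Phi_K(g_K).\tag{20}$$
Since $\hat K$ minimizes $\Psi_K$, we obtain $s_{\hat K}\le\Xi\Delta_*$.

**Step 3: the symmetric part.** We first show that $\max_K\|B_K^\top N\|\le\Xi\sqrt m$. An entry of $B_K^\top N$ is $\langle P_Ka,n\rangle$ for a column $a$ of $A^o$ and a column $n$ of $N$. Add an independent Gaussian vector to $n$ so that its coordinates all have the same bounded variance. By Jensen's inequality, this only increases the moments of the maximum. The projectors are nested, so the resulting sequence is a martingale in $K$. Doob's inequality proves the claim.

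Since $\Lambda_K\sqrt K\le C\sqrt m$ and $\sigma\le1$, we have $\|Q_K-B_K^\top B_K\|\le\Xi\sigma\sqrt m$ for all levels. The smallest eigenvalue of $Q_K$ obeys the same bound in absolute value. The eigenvector equation at level $\hat K$ now gives
$$\|B^\top B\hat\theta\|\le\Xi\sigma\sqrt m.$$

Write $\sqrt2\,\hat\theta=\operatorname{vec}(R(Y+w^\wedge))$ with $Y$ symmetric, choosing the sign so that $w^\top t\ge0$. Then $\|Y\|+\|w-t\|\le Cs$. Let $h=P(\alpha_iy_i^\top Yy_i)_{i\le m}$. By (5), $\|h\|\ge c\sqrt m\|Y\|$. By (6), both $B\operatorname{vec}(RY)$ and $\sqrt2B\hat\theta$ lie within $C\sqrt m\,bs$ of $h$.

If $\|Y\|$ exceeds a large constant times $bs$, the inner product of these two vectors is at least $cm\|Y\|^2$. It is also at most $C\|Y\|\,\|B^\top B\hat\theta\|$. In all cases, therefore,
$$\|Y\|+bs\le\rho:=Cbs+\Xi\sigma/\sqrt m.\tag{21}$$

The noise in (10) is a bounded combination of finitely many sums of the form $\sigma\sum_if(y_i)\epsilon_i$, with $f$ a monomial. After enlarging $\Xi$, it is at most $m\rho$ uniformly in $(R',t')$.

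**Step 4: the motion.** This step uses only (21) and the last noise bound. Let $\tilde t=w/\|w\|$, or $\tilde t=t$ if $w=0$. Since $\|Y\|_F^2+2\|w\|^2=2$, the reshaped eigenvector is within $C\|Y\|$ of $R\tilde t^\wedge$. So is its nearest essential matrix. By (2), some factorization satisfies $\|R'-R\|\le C\rho$ and $\|t'-t\|\le Cs$.

For this factorization, $R'^\top z_i^o=\alpha_i(y_i+k_it')+O(\rho)$. By (5), $\sum_i\|t'\times y_i\|^2\ge cm$. Hence
$$\chi_1/m\ge c-C\rho,\qquad\chi_2/m\ge cb-C\rho.$$
The other rotation can be selected only if $\rho\ge c$. The other sign of the translation can be selected only if $\rho\ge cb$. In every case,
$$\|\hat R-R\|\le C\rho,\qquad\|\hat t-t\|\le C\min\{1,\rho/b\}.$$
Finally, $p_K\le Cb$ implies $\min\{1,\sigma/(b\sqrt m)\}\le C\Delta_*$. Insert $s\le\Xi\Delta_*$ and take second moments. ∎

## Appendix C: Proof of Theorem 2

**Step 1: two motions that agree on planes.** Let $\beta=c_1b$ and $0<\psi\le c_1$, with $c_1$ small in terms of the camera. Set
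$$n_\pm=(\pm\sin\psi,0,\cos\psi)^\top,\qquad t_\pm=\mu n_\mp-\tfrac\beta2n_\pm,\qquad M_\pm=I+\beta t_\pm n_\pm^\top.$$
Choose $\mu>0$ so that both $t_\pm$ are unit vectors. Then $|\mu-1|\le\beta/2$, and expansion gives
$$M_+^\top M_+=M_-^\top M_-=I+\beta\mu(n_+n_-^\top+n_-n_+^\top).$$
Let $M$ be the positive square root of this matrix. Then $R_\pm=MM_\pm^{-1}$ are rotations.

The skew part of $M_+-M_-$ is $\beta\mu(n_-n_+^\top-n_+n_-^\top)$, and its symmetric part is $O(\beta^2\psi)$. Since $R_\pm^\top=M_\pm M^{-1}$,
$$\|t_+-t_-\|\asymp\psi,\qquad\|R_+-R_-\|\asymp b\psi.\tag{22}$$
The vectors $u_\pm=R_\pm t_\pm$ differ by at most $C\psi$.

Give the level-$K$ cells independent uniform signs $\xi_j$. For a point $i$ in cell $j$, put
$$k_i^\pm=\beta n_\pm^\top y_i+\eta\xi_j,\qquad\text{so that}\qquad z_i^o=\nu(My_i+\eta\xi_ju_\pm).$$
Because the camera is narrow, $n_\pm^\top y\asymp1$ on $\Omega$. Assumption 1 thus holds for $\eta\le c_2\beta$ and $L$ large, with both thresholds depending only on the camera.

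**Step 2: the parallax.** Call the signs *balanced* if each sign is carried by at least $m/3$ points. By Chebyshev's inequality and Assumption 2, this fails with probability at most $9L/K\le1/10$.

Suppose the signs are balanced, and fix one of the two motions. For any matrix $E'$, put $X=ME'$ and $w=M^{-1}u_\pm$. Then
$$(A^o\operatorname{vec}E')_i=\alpha_i\big(y_i^\top Xy_i+\xi_j\eta\,w^\top Xy_i\big).$$
By (3), one of the two polynomials $y^\top Xy\pm\eta w^\top Xy$ has supremum norm at least $c\eta\operatorname{dist}(X,\mathbb Rw^\wedge)$. Apply Lemma 1 to it with $\varepsilon=1/6$. At least $m/6$ points lie in cells that both carry the corresponding sign and satisfy the conclusion of the lemma.

Thus $\|P_KA^o\operatorname{vec}E'\|\ge c\eta\sqrt m\|E'\|$ on an eight-dimensional subspace, and $p_K\ge c_3\eta$. Take $\eta=p/c_3$, which is allowed when $p\le cb$. Both configurations then belong to $\mathcal C(b,p,K)$.

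**Step 3: the distance between the mixtures.** For $\mathcal M_d=\frac12\mathcal N(d,I)+\frac12\mathcal N(-d,I)$ in any dimension,
$$d_H(\mathcal M_d,\mathcal M_{d'})\le C\|d-d'\|\min\{1,\|d\|+\|d'\|\}.\tag{23}$$
Indeed, the score in a unit direction $e$ is $e^\top x\tanh(d^\top x)-e^\top d$. Its second moment is at most $1$, since it is a conditional expectation of the score with the sign observed. For $\|d\|\le1$ it is also at most $C\|d\|^2$, since $|\tanh r|\le|r|$. Integrating the derivative of the square-root density from $d$ to $d'$ proves (23).

Write $\nu(My_i+\eta\xi u)=a_i(u)+\xi d_i(u)$ for $\xi=\pm1$. Smoothness of $\nu$ gives
$$\|d_i(u_\pm)\|\le C\eta,\qquad\|d_i(u_+)-d_i(u_-)\|\le C\eta\psi,\qquad\|a_i(u_+)-a_i(u_-)\|\le C\eta^2\psi.$$
The last bound holds because the derivative of $a_i$ is $\frac\eta2[\nu'(My_i+\eta u)-\nu'(My_i-\eta u)]$.

The cells are independent under each mixture. Put $x_j=n_j\eta^2/\sigma^2$ and $\Gamma=m\eta^2/\sigma^2$. Change first the $a_i$, using convexity, and then the $d_i$, using (23). The two data laws satisfy
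$$d_H^2\le C\psi^2\Big(\frac{m\eta^4}{\sigma^2}+\sum_j\min\{x_j,x_j^2\}\Big)\le C\psi^2\min\Big\{\Gamma,\frac{\Gamma^2}K\Big\}.$$
The second inequality uses Assumption 2, $\eta,\sigma\le1$, and $K\le m$.

Take $\psi=c\Delta_K(p)$ with $c$ small. The total variation distance is then at most $1/10$, and at most $3/10$ after conditioning both priors on balance. Le Cam's method and (22) give the lower bounds $c\Delta_K(p)$ and $cb\Delta_K(p)$.

**Step 4: the parametric term.** Take any configuration in the class and rotate the second camera about its optical axis by the angle $c\sigma/\sqrt m$. This preserves $k_i$, $\alpha_i$, and $p_K$. It moves the mean of the data by at most $\sigma/10$ when $c$ is small. Le Cam's method gives the remaining term $c\sigma/\sqrt m$. ∎

## Appendix D: Proof of Theorem 4

Write $P=P_K$ and $\gamma=\delta\sqrt K/\lambda^2\to0$. The level-$K$ estimator has the required initial rates by Theorem 1.

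**Step 1: the information matrix.** The vector $T\vartheta=\operatorname{vec}(R(\omega^\wedge t^\wedge+\tau^\wedge))$ is orthogonal to $\theta^o$. From $\omega^\wedge t^\wedge=t\omega^\top-(t^\top\omega)I$ we get $\|\operatorname{sym}(\omega^\wedge t^\wedge)\|\asymp\|\omega\|$, and hence $\|T\vartheta\|\asymp\|\vartheta\|$.

The bound on $p_K$ gives $\|A^oT\vartheta\|\ge c\sqrt m\,b\|\vartheta\|$. Equations (5) and (6) give $\|A^oT\vartheta\|\ge\sqrt m(c\|\omega\|-Cb\|\vartheta\|)$. Together these imply $\|A^oT\vartheta\|\ge c\sqrt m\|D\vartheta\|$. Since $v_i\le C$ and $\|J_i\|^2\le Cv_i$, we obtain $cI\preceq H_m\preceq CI$.

**Step 2: pooling loses no information.** Let $W=\operatorname{diag}(w_i)$ be the weights computed from the true $E$, and let bars denote cell means. We claim that
$$\frac1m\sum_iv_i\Big\|w_i\bar J_i-\frac{J_i}{v_i}\Big\|^2\to0.\tag{24}$$
Since $\|\bar J_i\|^2\le C\bar v_i$ and $w_i\le1/\bar v_i$, a cell with $n_j$ points contributes at most $Cn_j/m$. Apply Lemma 1 to $\|t\times y\|^2$. At a cost of $C\varepsilon$, we may keep only cells on which $v_i$ is bounded below by a constant depending on $\varepsilon$.

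On these cells $w_i-1/v_i\to0$ uniformly, because $\lambda\to0$ and $|\bar v_i-v_i|\le C/\sqrt K$. Moreover, (15) and $1/\alpha_i=e_3^\top R(y_i+k_it)$ give
$$\|J_i-J_{i'}\|\le C(\|y_i-y_{i'}\|+|k_i-k_{i'}|/b).$$
Hence $\|(I-P)J\|_F^2\le C(m/K+\|(I-P)k\|^2/b^2)=o(m)$. This proves (24).

The entries of $N\theta^o$ are independent $\mathcal N(0,v_i)$ variables. So (24) and Cauchy–Schwarz yield
$$\frac{J^\top WPJ}m=H_m+o(1),\qquad\frac{J^\top WPN\theta^o}{\sqrt m}=\zeta+o_p(1),\tag{25}$$
where $\zeta=m^{-1/2}\sum_iJ_i(N\theta^o)_i/v_i$ has the law $\mathcal N(0,H_m)$.

**Step 3: expansion of the step.** Identify the two tangent planes of $S^2$ by the shortest rotation from $t$ to $\hat t$. Let $\vartheta^*=(\omega^*,\tau^*)$ be the true motion in the coordinates centered at the initial estimate. Then $\omega^*=O_p(b\delta)$ and $\tau^*=O_p(\delta)$. Since $E(\vartheta)$ is affine in $\tau$, its Taylor remainder is $O(\|\omega^*\|\|\vartheta^*\|)$. Therefore
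$$\operatorname{vec}\hat E=\mu\theta^o-\hat T\vartheta^*+r,\qquad\mu=1+o_p(1),\quad r=O_p(b\delta^2).$$
With $\tilde T=\hat TD^{-1}$, formula (16) becomes
$$D(\hat\vartheta-\vartheta^*)=-(\tilde T^\top Q\tilde T)^{-1}\tilde T^\top Q(\mu\theta^o+r).\tag{26}$$

We have $\|A^o\tilde T-J\|=O_p(\sqrt m\,\delta)$. This is immediate for the rotation columns. A translation column of $\hat T-T$ is the sum of a vector of size $O_p(b\delta)$ and a vector $\operatorname{vec}(Rw^\wedge)$ with $w=O_p(\delta)$. By (6), the latter gains a factor $b$ under $A^o$.

Also $\|\hat W\|\le1/\lambda$ and $\|\hat W-W\|=O_p(\delta/\lambda^2)$. Thus $Z=\hat WPA^o\tilde T$ satisfies
$$\|Z\|=O_p(\sqrt m/\lambda),\qquad\|Z-WPJ\|=O_p(\sqrt m\,\delta/\lambda^2).$$
Expanding $Q$ gives
$$\tilde T^\top Q=Z^\top(A^o+\sigma PN)+\sigma\tilde T^\top N^\top\hat WPA^o+\tilde T^\top F,$$
where $F=\sigma^2N^\top\hat WPN-\hat\sigma^2\sum_i\hat w_iP_{ii}(y_iy_i^\top\otimes\Pi)$.

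With $W$ in place of $\hat W$, the variance computation of Appendix A and Lemma 2 bound $F$ by $O_p(\sigma^2\sqrt K/\lambda)$. Since $\|PN\|=O_p(\sqrt K)$, restoring $\hat W$ adds $O_p(\sigma^2K\delta/\lambda^2)$, which is smaller. Using $\|\tilde T\|\le C/b$, $\sigma/b=\delta\sqrt m$, and $A^o\theta^o=0$, we obtain
$$\tilde T^\top Q\tilde T=J^\top WPJ+O_p(m\gamma),$$
$$\tilde T^\top Q\theta^o=\sigma J^\top WPN\theta^o+O_p(\sigma\sqrt m\,\gamma),$$
$$\tilde T^\top Qr=O_p(m/\lambda)\,O_p(b\delta^2)=O_p(\sigma\sqrt m\,\gamma).$$

Let $\vartheta^{\rm GN}$ be the error of the updated motion in the coordinates centered at the truth. It differs from $\hat\vartheta-\vartheta^*$ by $O_p(b^2\delta^2)$ in rotation and $O_p(\delta^2)$ in translation. Substituting (25) into (26) gives
$$\frac{\sqrt m}\sigma D\vartheta^{\rm GN}=-H_m^{-1}\zeta+o_p(1).\tag{27}$$
This proves the theorem. ∎

## Appendix E: Proofs of Theorem 5 and Proposition 1

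**The design.** The number of ordered pairs of distinct points sharing a level-$K$ cell has mean $O(m^2/K)$ and variance $O(m^3/K^2)$. By Chebyshev's inequality and a union bound, Assumption 2 fails with probability $O(m^{-1}\log m)$. We apply the earlier results conditionally on the design.

Approximate $\kappa$ in $L^2$ of the design law by a continuous function. This shows that $\|(I-P_K)k\|^2=o_p(mb^2)$ whenever $b>0$ and $K\to\infty$.

**The parallax.** Write $\alpha_b(y)=1/(e_3^\top R(y+b\kappa(y)t))$. Consider the functions $\alpha_b(q+\kappa l)$, where $q$ is a quadratic form, $l$ is a linear form, $\|q\|_\infty+\|l\|_\infty=1$, and $b$ ranges over the closure of the sequence of baselines. They form a compact subset of $L^2$. None is zero, since otherwise $y_1/\kappa(y_1)$ would lie almost surely on the quadric $q+l=0$.

Conditional expectations on the refining grids converge to the identity uniformly on compact subsets of $L^2$. At some fixed level $K_1$, the averaged functions therefore have norms bounded away from zero. The family is bounded and Lipschitz in finitely many parameters, so the law of large numbers holds uniformly over it. By (6), inequality (14) holds with probability tending to one. Hence $p_K\ge cb$ for all $K\ge K_1$, and $\Delta_*\asymp\min\{1,\delta\}$.

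**Proof of Theorem 5.** Theorem 1 gives both rates for the adaptive estimator. Passing to subsequences, we may assume that $\delta$ is bounded below or tends to zero.

In the first case, (20) and Lemma 2 give $K'=O_p(1)$. An accepted step changes the rotation by $O_p(\sigma/\sqrt m)$, and the translation claim is trivial.

In the second case, the same two results show that $\hat\sigma\Psi_{\hat K}/\delta$ and its reciprocal are $O_p(1)$. With probability arbitrarily close to one, $K'$ is then one of boundedly many deterministic levels of order $\min\{m,1/\delta\}$. For each of them, $K\to\infty$ and $\gamma=\delta K^{3/4}\to0$. So (27) holds for each, with the same $\zeta$, and hence holds at $K'$. Since $\hat\omega=O_p(\sigma/\sqrt m)$ and $K'\to\infty$ in probability, the step is accepted with probability tending to one. ∎

**Proof of Proposition 1.** We split each observation by adding and subtracting noise, as in [25]. Draw new standard Gaussian vectors $\epsilon_i''$ and form $y_i^\pm=y_i+\sigma\Pi(\epsilon_i'\pm\epsilon_i'')$. These two copies are independent given $y_i$.

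Assign points to level-$K_1$ squares using $y_i^-$, discarding those outside the chart. Let $\bar A$ have as rows the cell sums of $(y_i^+\otimes z_i)^\top/m$. Let $\bar A^o$ have the corresponding sums of $(y_i\otimes z_i^o)^\top/m$. Conditionally on all $y_i$ and $y_i^-$, the difference is a sum of independent centered terms, so $\|\bar A-\bar A^o\|=O_p(\sigma/\sqrt m)$.

Only a fraction $O(\sigma)+o_p(1)$ of the points change square. For small $\sigma$, (6) and (14) thus imply, with probability tending to one,
$$\|\bar A^o\operatorname{vec}(RX)\|\ge c(\|\operatorname{sym}X\|+b\|X^\top t\|).$$
The least right singular vector $\hat\theta$ of $\bar A$ has $\|\bar A^o\hat\theta\|\le2\|\bar A-\bar A^o\|$. In the notation of (21), it therefore satisfies $\|Y\|+bs=O_p(\sigma/\sqrt m)$.

In (10), use $y_i^+$ in $\chi_1$, and use $y_i^+$ and $y_i^-$ for the two occurrences of $y_i$ in $\chi_2$. Both statistics are then unbiased, with noise $O_p(\sigma\sqrt m)$ uniformly in $(R',t')$. Step 4 of Appendix B completes the proof. ∎

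## Appendix F: Proof of Theorem 6

**Step 1: the cost.** The epipole is outside $\Omega$, so the denominators in (17) are bounded below on a fixed ball around $\vartheta=0$. Let $n_i(\vartheta)$ be the unit vector along $\Pi E(\vartheta)y_i$, and put $x=D\vartheta$. We have
$$z_i^{o\top}E(\vartheta)y_i=z_i^{o\top}R(e^{\omega^\wedge}-I)(t+\tau)^\wedge y_i+\alpha_i\kappa(y_i)\det(t,b\tau,y_i).$$
The normalized residual is therefore $h_i(\vartheta)^\top x+\sigma n_i(\vartheta)^\top\epsilon_i$. Here $h_i(0)=J_i/\sqrt{v_i}$, and each derivative of $h_i$ and $n_i$ is bounded uniformly in $i$ and $b$. Thus
$$f=\frac m2x^\top H_m(\vartheta)x+\sigma\sqrt m\,x^\top\zeta(\vartheta)+\sigma^2\sqrt m\,V(\vartheta)+\frac{m\sigma^2}2,$$
where
$$H_m(\vartheta)=\frac1m\sum_ih_ih_i^\top,\qquad\zeta(\vartheta)=\frac1{\sqrt m}\sum_ih_i\,n_i^\top\epsilon_i,\qquad V(\vartheta)=\frac1{2\sqrt m}\sum_i\big((n_i^\top\epsilon_i)^2-1\big).$$

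Every derivative of $\zeta$ and $V$ is centered with bounded variance. By the Sobolev embedding theorem, their $C^2$ norms on the ball are $O_p(1)$. By the law of large numbers, $H_m(0)\to H$ in probability. The limit is positive definite by Appendix E and Step 1 of Appendix D.

Let $\varphi_i(\vartheta)$ be the angle of $n_i$ in the image plane, and let $n_i^\perp$ be its perpendicular in that plane. Then
$$\nabla V(0)=m^{-1/2}\sum_i(n_i^\top\epsilon_i)(n_i^{\perp\top}\epsilon_i)\nabla\varphi_i(0).$$
This is uncorrelated with $\zeta(0)$. By Lyapunov's central limit theorem, $\zeta(0)$ and $\nabla V(0)$ converge jointly to independent vectors with laws $\mathcal N(0,H)$ and $\mathcal N(0,G)$, where $G=\mathbb E[\nabla\varphi_1\nabla\varphi_1^\top]$.

The derivative of $\varphi_i$ in a direction $\tau\perp t$ is
$$\frac{e_3^\top R\big((t\times y_i)\times(\tau\times y_i)\big)}{v_i}=\frac{\det(t,\tau,y_i)\,e_3^\top Ry_i}{v_i}.$$
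For $\tau\ne0$ it is almost surely nonzero. So the translation block $G_{\tau\tau}$ is positive definite.

**Step 2: stationarity.** Let $\tilde\vartheta=(\omega,\tau)$ be a consistent solution and $x=D\tilde\vartheta$. Differentiating $f/m$ with respect to $x$ gives
$$0=H_m(\tilde\vartheta)x+\frac\sigma{\sqrt m}\zeta(\tilde\vartheta)+D^{-1}\Big[\frac{\sigma^2}{\sqrt m}\nabla V(\tilde\vartheta)+O_p\Big(\|x\|^2+\frac{\sigma\|x\|}{\sqrt m}\Big)\Big].\tag{28}$$
The first three rows contain no factor $1/b$. Since $x=o_p(1)$, they imply
$$\|x\|=O_p(b\|\tau\|+\sigma/\sqrt m).\tag{29}$$

For (a), equation (29) gives $\|x\|=o_p(\sigma m^{-1/4})$. Multiply the last two rows of (28) by $b\sqrt m/\sigma^2$. Every term other than $\nabla_\tau V(\tilde\vartheta)$ is then $o_p(1)$. So $\nabla_\tau V(0)=o_p(1)$, which contradicts $G_{\tau\tau}\succ0$.

If $\delta\to0$, equation (29) gives $\|x\|=o_p(b)$. The remainder in (28), after multiplication by $D^{-1}$, is $o_p(\|x\|+\sigma/\sqrt m)$. Hence
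$$\frac{\sqrt m}\sigma D\tilde\vartheta=-H^{-1}\big(\zeta(0)+\sigma D^{-1}\nabla V(0)\big)+o_p(1+\sigma/b).\tag{30}$$
For fixed $b$ and $\sigma$, the limiting covariance in (30) is
$$H^{-1}+\sigma^2H^{-1}D^{-1}GD^{-1}H^{-1}.$$
The CRB corresponds to $H^{-1}$, which proves (c).

**Step 3: the rotation error.** In case (b), equation (30) shows that $(b\sqrt m/\sigma^2)(\omega,b\tau)$ converges in distribution to $H^{-1}(0,g)$ with $g\sim\mathcal N(0,G_{\tau\tau})$. The translation part is almost surely nonzero. So is the rotation part, provided $H$ is not block diagonal.

The projection of $\Omega$ onto $t^\perp$ is compact, convex, and misses the origin. Hence some $\tau_0\perp t$ has $\det(t,\tau_0,y)\ge c$ throughout $\Omega$. By (15),
$$J_i^\top(0,\tau_0)\ge c,\qquad J_i^\top(t,0)=-\alpha_i\|t\times y_i\|^2\le-c.$$
Therefore $t^\top H_{\omega\tau}\tau_0<0$, and $H$ is not block diagonal. This proves (b). ∎
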